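\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathrm{n}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Finite Dimensional Approximation of Reflected Delay Control Problems with Additive Noise: the Optimal Order $3/2$ in Smooth Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal control of the reflected delay equation
\[
dX(t)+\partial I_D(X(t))\,dt\ni\big[b(t,X(t),Y(t),u(t))+BX(t-\delta)\big]dt+dW(t)
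\]
in a bounded smooth convex set $D$, where $Y$ is a moving average of $X$. We ask how well the value function can be described, uniformly over initial times and continuous initial paths, by the present state and $N$ time-dependent linear functionals of the past.

For Lipschitz data and a Hamiltonian with Lipschitz state derivatives, we construct a control problem with $O(N)$ state variables whose value is within $CN^{-3/2}$ of the true one. For a $C^{1,1}$ Hamiltonian, a $C^1$ terminal cost and an invertible $B$, we prove that no choice of functionals has a better order as soon as the terminal cost has a nonzero normal derivative at one boundary point. If the data do not involve $Y$, the same holds unless the value function depends on time alone. In these cases the oldest part of the path has no exact summary by finitely many continuous statistics, even nonlinear ones. In particular, the finite dimensional reduction conjectured by Diomande and Maticiuc fails.
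\end{abstract}

\textbf{AMS Classification subjects}: 93E20, 60H10, 49L20, 34K50, 41A46.\smallskip

\textbf{Keywords or phrases}: Reflected SDE with delay; Value function; Finite dimensional reduction; Optimal rate of approximation.

\section{Introduction}

Dynamic programming for a system with delay takes place on a space of paths. It becomes a practical tool when the path can be replaced, exactly or approximately, by finitely many numbers. We determine how many numbers are needed when the state is also kept inside a convex set $D\subset\R^d$. The system is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
dX(t)+\partial I_D(X(t))\,dt\ni\big[b(t,X(t),Y(t),u(t))+BZ(t)\big]dt+dW(t),\quad t\in(s,T],\medskip\\
X(t)=\xi(t-s),\quad t\in[s-\delta,s],
\end{array}\right.
\end{equation}
where $\partial I_D$ is the normal cone of $D$, $B$ is a $d\times d$ matrix, $\xi\in\mathcal C:=\mathcal C([-\delta,0];D)$ and
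\[
Y(t):=\int_{-\delta}^0e^{\lambda r}X(t+r)\,dr,\qquad Z(t):=X(t-\delta).
\]
The value function is
\begin{equation}\label{val}
V(s,\xi):=\inf_u\E\Big[\int_s^Tf(t,X(t),Y(t),u(t))\,dt+h(X(T),Y(T))\Big].
\end{equation}

This is the problem of Diomande \& Maticiuc \cite{DM} for an indicator function, additive noise and a drift which is affine in $Z$. They obtain a finite dimensional Hamilton--Jacobi--Bellman equation under the conjecture that $V$ depends on $\xi$ only through $\xi(0)$ and $y(\xi):=\int_{-\delta}^0e^{\lambda r}\xi(r)dr$.

Without the constraint such reductions do exist, under the compatibility conditions of Larssen \& Risebro \cite{LR} and Bauer \& Rieder \cite{BR}. There are more of them if the functionals may depend on time. Suppose that $D=\R^d$, $b=A_0x+A_1y+b_1(t,u)$ and $f=f(t,u)$. Then $(X(T),Y(T))$ is a linear function of $\xi$ plus a term which does not involve $\xi$. Hence $V(s,\cdot)$ is a function of $2d$ linear functionals, whatever $h$ is. This is the idea of the predictor, as in Artstein \cite{Ar}.

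To allow all such reductions, and their approximate versions, we set
\begin{equation}\label{eN}
e_N(s):=\inf_{\Lambda,v}\ \sup_{\xi\in\mathcal C}\big|V(s,\xi)-v(\xi(0),\Lambda\xi)\big|,\qquad e_N:=\sup_{0\le s<T}e_N(s).
\end{equation}
Here $\Lambda:\mathcal C([-\delta,0];\R^d)\to\R^N$ is linear and $v$ is an arbitrary function. The conjecture of \cite{DM} would give $e_d=0$. Our main result is that, for $D$ bounded, smooth and convex,
\begin{equation}\label{law}
cN^{-3/2}\le e_N\le CN^{-3/2}
\end{equation}
under the following conditions.

The upper bound (Theorem \ref{upper}) holds on every horizon, for Lipschitz data and a Hamiltonian with Lipschitz state derivatives. It is attained by the value of an explicit finite dimensional control problem. For the lower bound (Theorems \ref{lower} and \ref{crit}) we also require a Lipschitz derivative of the Hamiltonian in the gradient variable, and $h\in C^1$. If $B$ is invertible, it then holds whenever the normal derivative of $h$ does not vanish identically on the boundary. This covers linear models which are exactly reducible before the constraint is imposed. If moreover the data do not involve $Y$, then either \eqref{law} holds or $V$ is a function of time alone. Under the conditions of the lower bound we also exclude exact nonlinear summaries of the oldest part of the path, without giving a rate for these. Degenerate noise and domains with corners are not treated.

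The exponent comes from the boundary. A perturbation of the past which is invisible to $N$ functionals can oscillate on the time scale $\epsilon\approx1/N$. It displaces the state by some $\gamma$ of size $\epsilon$, and in the interior this displacement averages out. At the boundary it changes the local time at a rate given by a half derivative of $\gamma$. The cost therefore changes by a multiple of $\|\gamma\|^2_{\dot H^{1/4}}\approx\epsilon^{3/2}$. This quantity has a sign, and finitely many linear conditions cannot cancel it.

Concerning earlier work on approximation, Kushner \cite{Ku} proves the convergence of Markov chain methods for reflected delay systems. Fischer \& Nappo \cite{FN} treat more general coefficients, without reflection and for H\"older initial paths, with an error bound of order at best $(N^{-1}\log N)^{1/2}$. Federico \& Tankov \cite{FT} give exact and approximate Markovian representations for distributed delays. Galerkin methods for deterministic problems are studied in \cite{CKL}, and recurrent networks in \cite{HH}. We know of no earlier matching bounds for \eqref{eN}.

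Several of our tools are classical. Piecewise affine approximation of the past was used for linear deterministic systems by Propst \cite{Pr}. Perturbing within the kernel of the functionals is the usual argument for Gelfand widths \cite{Pi}, and the use of the Borsuk--Ulam theorem for nonlinear statistics follows \cite{DHM}. Partial $C^{1,\alpha}$ regularity in the present state, for unconstrained problems with distributed delay, is due to de Feo, Federico \& \'Swi\k{e}ch \cite{FFS}.

Section 2 contains the assumptions, the a priori estimates and the approximation theorem. Section 3 proves the lower bounds and identifies data to which they apply.

\section{The finite dimensional approximation}

\subsection{Notations and assumptions}

Let $T,\delta>0$ and $\lambda\in\R$. The process $W$ is a $d$-dimensional Brownian motion on the Wiener space. Controls are progressively measurable for its increments after the initial time, and take values in a compact set $\mathrm U\subset\R^m$. The Hamiltonian is
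\[
H(t,x,y,q):=\min_{u\in\mathrm U}\big\{\la b(t,x,y,u),q\ra+f(t,x,y,u)\big\}.
\]
Throughout the paper we assume:
\begin{itemize}
\item[$(\mathrm H_1)$] $D$ is compact and convex, with nonempty interior and $C^\infty$ boundary.
\item[$(\mathrm H_2)$] $b$, $f$ and $h$ are continuous, and Lipschitz in $(x,y)\in\R^{2d}$ uniformly in $(t,u)$.
\item[$(\mathrm H_3)$] $D_xH$ and $D_yH$ exist and are locally Lipschitz in $(t,x,y,q)$.
\end{itemize}
In Section 3 we add:
\begin{itemize}
\item[$(\mathrm H_4)$] $D_qH$ exists and is locally Lipschitz in $(t,x,y,q)$, and $h\in C^1$.
\end{itemize}

\begin{example}
Let $b=b_1(t,x,y)+b_2(t,u)$ and $f=f_1(t,x,y)+f_2(t,u)$ with $b_1,f_1\in C^2$. Then $(\mathrm H_3)$ holds for every compact $\mathrm U$. If $\mathrm U$ is convex, $b_2=u$, $f_2=|u|^2/2$ and $h\in C^1$, then $(\mathrm H_4)$ holds as well.
\end{example}

We write $\n$ for the outer unit normal and $\mathrm d(x)$ for the distance to $\partial D$. Integrals over $\partial D$ use the surface measure. The multivalued term in \eqref{sys} is $\n(X)dL$, where $L$ is continuous, nondecreasing, and grows only when $X\in\partial D$; see \cite{Ta,DM} for existence and uniqueness. The supremum norm on $D$ is $\|\cdot\|$, and $[\cdot]_\alpha$ is the H\"older seminorm. The constants $C,c>0$ depend only on the data and may change at each occurrence.

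It is convenient to separate the present from the past. Put $R_0:=1+\max_D|x|$. Let $\mathcal B$ be the set of measurable $\xi:[-\delta,0]\to\R^d$ with $|\xi|\le R_0$, endowed with the $L^1$ distance. For $x\in D$ and $\xi\in\mathcal B$, we define $V(s,x,\xi)$ by \eqref{val}, with $X(s)=x$ and past $\xi$. Thus $V(s,\xi)=V(s,\xi(0),\xi)$ on $\mathcal C$. The segment of a path $\omega$ is $\omega_t:=\omega(t+\cdot)|_{[-\delta,0]}$.

By convexity, the difference of two solutions with the same control satisfies $d|X-X'|\le C(|X-X'|+|Y-Y'|+|Z-Z'|)dt$. Gronwall's inequality gives, for each cost and hence for $V$,
\begin{equation}\label{lip}
|V(t,x,\xi)-V(t,x',\xi')|\le C\big(|x-x'|+\|\xi-\xi'\|_{L^1}\big).
\end{equation}
We use the dynamic programming principle (see \cite{La,DM}) at deterministic times $t\le t'$:
\begin{equation}\label{dpp}
V(t,x,\xi)=\inf_u\E\Big[\int_t^{t'}f(r,X,Y,u)\,dr+V(t',X(t'),X_{t'})\Big].
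\end{equation}
Its usual proof applies on $D\times\mathcal B$. One inequality follows by conditioning at $t'$. The other follows by pasting nearly optimal controls on a countable partition of this separable space, since the costs satisfy \eqref{lip} uniformly in $u$. By \eqref{lip}, \eqref{dpp} and the continuity of translations in $L^1$, $V$ is jointly continuous.

Let $P_t$ be the Neumann semigroup of $\frac12\Delta$ on $D$ and $p_t(x,w)$ its symmetric kernel. Put $G_t(x):=t^{-d/2}e^{-c|x|^2/t}$, with the above convention on $c$. The kernel is smooth up to the boundary and, on bounded time intervals (see \cite{EI}),
\begin{equation}\label{gauss}
|\partial_t^kD_x^jp_t(x,w)|\le C_{j,k}\,t^{-k-j/2}G_t(x-w).
\end{equation}
Since $P_t1=1$, it follows for $j\ge1$, $0\le\alpha\le2$ and any constant $\psi_0$ that
\begin{equation}\label{point}
|\psi-\psi_0|\le A|\cdot-x|^\alpha\ \text{ a.e.}\quad\Longrightarrow\quad|\partial_t^kD^jP_t\psi(x)|\le CA\,t^{(\alpha-j)/2-k}.
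\end{equation}
We shall often use $|x|G_t(x)\le C\sqrt t\,G_t(x)$ and $\int_{\partial D}G_t(x-w)dw\le Ct^{-1/2}$.

\subsection{A priori estimates}

By a \emph{reflected process} we mean a $D$-valued solution, on any filtered probability space, of
\[
dX=a\,dt+dW-\n(X)\,dL,\qquad X(s)=x,
\]
where $a$ is progressively measurable and $|a|\le C$. Conditional expectation given $\mathcal F_t$ is written $\E_t$.

\begin{lemma}\label{dens}
For a reflected process and $s\le t<r\le T$, the conditional density of $X(r)$ given $\mathcal F_t$ is
\begin{equation}\label{mu}
\mu_{t,r}(w)=p_{r-t}(X(t),w)+\int_t^r\E_t\la a(\tau),D_xp_{r-\tau}(X(\tau),w)\ra\,d\tau\le CG_{r-t}(X(t)-w).
\end{equation}
The integral term is at most $C\sqrt{r-t}\,G_{r-t}(X(t)-w)$ in absolute value. For bounded $\mathcal F_t$-measurable random functions $\psi$,
\begin{equation}\label{loc}
\E_t\int_t^T\psi(r,X(r))\,dL(r)=\frac12\int_t^T\!\!\int_{\partial D}\psi(r,w)\mu_{t,r}(w)\,dw\,dr.
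\end{equation}
If $\ell:=r'-t\ge2\epsilon$ and $r'-\epsilon\le r\le r'$, then
\begin{equation}\label{mureg}
|\mu_{t,r}(w)-\mu_{t,r'}(w)|\le C\big(\epsilon/\ell+\sqrt\epsilon\,\big)G_\ell(X(t)-w).
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for $P_{r-\tau}\psi(X(\tau))$ gives the equality in \eqref{mu}. By \eqref{gauss},
\[
\mu_{t,r}\le CG_{r-t}(X(t)-\cdot)+C\int_t^r(r-\tau)^{-1/2}\mu_{t,\tau}*G_{r-\tau}\,d\tau .
\]
Iterate this inequality with a fixed Gaussian kernel. After $k$ steps the remainder has mass at most $C^k/\Gamma(1+k/2)$, and the other terms sum to at most $CG_{r-t}(X(t)-\cdot)$. In particular,
\begin{equation}\label{conv}
\E_tG_\ell(X(r)-w)\le CG_{\ell+r-t}(X(t)-w).
\end{equation}
With \eqref{gauss}, this bounds the integral term at every $w\in D$.

For smooth $\psi$ vanishing near $T$, the function $\phi(\tau,x)=\frac12\int_\tau^T\int_{\partial D}p_{r-\tau}(x,w)\psi(r,w)\,dw\,dr$ solves $\partial_\tau\phi+\frac12\Delta\phi=0$ with $\partial_\n\phi=\psi$. It\^o's formula for $\phi(\tau,X(\tau))$ gives \eqref{loc}, and the general case follows by a monotone class argument.

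In \eqref{mureg}, the first term of \eqref{mu} contributes the factor $C\epsilon/\ell$. By \eqref{gauss} and \eqref{conv}, the times $\tau\le r-\epsilon$ contribute $C\int\epsilon(r-\tau)^{-3/2}d\tau\le C\sqrt\epsilon$. The remaining times contribute $C\sqrt\epsilon$ to each of the two integrals.
\end{proof}

In particular,
\begin{equation}\label{occ}
\E\,dL(r)\le C(r-s)^{-1/2}dr,\qquad\mathbb P\big(\mathrm d(X(r))\le\varrho\big)\le C\varrho\,(r-s)^{-1/2}.
\end{equation}

The next result shows that, along any path, $V$ solves a Neumann problem on $D$ up to a term which vanishes on the path.

\begin{proposition}\label{reg}
Let $\omega$ be a measurable path with $|\omega|\le R_0$, and let $\Phi(t,x):=V(t,x,\omega_t)$. For $t\le t'\le T$,
\begin{equation}\label{duh}
\Phi(t)=P_{t'-t}\Phi(t')+\int_t^{t'}P_{r-t}F(r)\,dr,\qquad F=F_0+F_1,
\end{equation}
where
\[
F_0(r,w)=H(r,w,y(\omega_r),D\Phi(r,w))+\la B\omega(r-\delta),D\Phi(r,w)\ra,\qquad|F_1(r,w)|\le C|w-\omega(r)|.
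\]
For $\theta=T-t>0$, the function $\phi=\Phi(t)$ belongs to $C^2(D)$, satisfies $\partial_\n\phi=0$, and
\begin{gather}
\|D\phi\|\le C,\qquad\|D^2\phi\|\le C\theta^{-1/2},\qquad[D^2\phi]_{3/4}\le C\theta^{-7/8},\label{space}\\
\|\partial_\tau D^2P_\tau\phi\|\le C\big((\tau+\theta)^{-3/2}+(\tau\theta)^{-1/2}\big)\quad\text{for bounded }\tau>0.\label{smooth}
\end{gather}
For $t<t'<T$, with $\ell=t'-t$ and $\theta'=T-t'$, we have $\|D\Phi(t)-D\Phi(t')\|\le C\sqrt{\ell/\theta'}$ and
\begin{equation}\label{time}
|D^2\Phi(t,w)-D^2\Phi(t',w)|\le C\Big(\frac{\ell}{\theta'^{\,3/2}}+\sqrt{\frac\ell{\theta'}}+\frac1\ell\int_t^{t'}|\omega(r)-w|\,dr\Big).
\end{equation}
Moreover, $D_xV$ and $D_x^2V$ are continuous on $[0,T)\times D\times\mathcal B$.
\end{proposition}

\begin{proof}
\noindent A. \textit{The equation.} Put $F^\tau(t):=\tau^{-1}(\Phi(t)-P_\tau\Phi(t+\tau))$. Let $X$ be a controlled state starting from $(t,x,\omega_t)$, and let $X^0$ be the reflected Brownian motion with the same starting point and noise. By convexity, $|X-X^0|\le C\tau$ on $[t,t+\tau]$. By \eqref{lip},
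\begin{equation}\label{hist}
\big|V(t+\tau,X(t+\tau),X_{t+\tau})-\Phi(t+\tau,X(t+\tau))\big|\le C\int_t^{t+\tau}|X-\omega|\,dr.
\end{equation}
Hence \eqref{dpp} gives $|F^\tau|\le C$. Let $F$ be a weak$^*$ limit point of $F^\tau$ as $\tau\to0$. Passing to the limit in
\[
\int_t^{t'-\tau}P_{r-t}F^\tau(r)\,dr=\frac1\tau\Big(\int_t^{t+\tau}-\int_{t'-\tau}^{t'}\Big)P_{r-t}\Phi(r)\,dr,
\]
we obtain \eqref{duh} with a bounded $F$. Since $h$ is Lipschitz, \eqref{point} and interpolation show that $D\Phi$ is continuous for $t<T$, with $[D\Phi(t)]_{1/2}\le C\theta^{-1/4}$.

Now let $x$ be an interior point. Outside an event whose probability tends to zero uniformly in $u$, $(X-X^0)(t+\tau)$ is the integral of the drift. Expanding $\Phi(t+\tau,\cdot)$ to first order in \eqref{dpp}, we find
\[
F^\tau(t,x)=H(t,x,y(\omega_t),D\Phi(t,x))+\frac1\tau\int_t^{t+\tau}\la B\omega(r-\delta),D\Phi(t,x)\ra dr+F_1^\tau(t,x)+o(1).
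\]
Here $\tau F_1^\tau$ lies between the infimum and the supremum over $u$ of the expectation of the difference in \eqref{hist}. Lebesgue's differentiation theorem and bounded convergence give $F=F_0+F_1$ with the stated bound.\smallskip

\noindent B. \textit{Regularity in space.} Fix $t$ and $x\in D$, and replace $\omega$ after time $t$ by the constant $x$. This does not change $\phi$, and now $|F_1(r,w)|\le C|w-x|$. We differentiate
\begin{equation}\label{frozen}
P_\tau\phi=P_{\tau+\theta}h(\cdot,y(\omega_T))+\int_0^\theta P_{\tau+r}F(t+r)\,dr
\end{equation}
at the single point $x$. By \eqref{point}, with $\alpha=1/2$ in the integral,
\begin{equation}\label{second}
\big|D^2P_\tau\phi(x)-D^2P_{\tau+\theta}h(\cdot,y(\omega_T))(x)\big|\le C\int_0^\theta r^{-3/4}(\theta-r)^{-1/4}dr\le C.
\end{equation}
As $x$ is arbitrary, $\|D^2P_\tau\phi\|\le C\theta^{-1/2}$. So $D\phi$ is Lipschitz with this constant, for every time and every history. Therefore $F_0(r)$ has Lipschitz constant $C(T-r)^{-1/2}$, and we may use \eqref{point} with $\alpha=1$ in \eqref{frozen}. This gives
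\begin{align*}
|\partial_\tau D^2P_\tau\phi(x)|&\le C(\tau+\theta)^{-3/2}+C\int_0^\theta(\tau+r)^{-3/2}(\theta-r)^{-1/2}dr,\\
|D^3P_\tau\phi(x)|&\le C(\tau+\theta)^{-1}+C\int_0^\theta(\tau+r)^{-1}(\theta-r)^{-1/2}dr\le C\tau^{-1/8}\theta^{-7/8}.
\end{align*}
The first line is \eqref{smooth}. It shows that $P_\tau\phi$ converges in $C^2(D)$ as $\tau\to0$. Hence $\phi\in C^2(D)$, $\partial_\n\phi=0$, and $\|D^2\phi-D^2P_\tau\phi\|\le C\tau^{3/8}\theta^{-7/8}$. To compare two points $x,x'$, take $\tau=|x-x'|^2$ and use the second line. This proves \eqref{space}. The continuity of $D_xV$ and $D^2_xV$ follows from that of $V$ and from \eqref{space}, by interpolation.\smallskip

\noindent C. \textit{Regularity in time.} We return to the original path. The estimate for $D\Phi$ follows from \eqref{duh} and $P_\ell\Phi(t')-\Phi(t')=\frac12\int_0^\ell P_r\Delta\Phi(t')dr$. By \eqref{smooth}, the first two terms of \eqref{time} bound the errors made in replacing $\Phi(t)$ by $P_\ell\Phi(t)$ and $\Phi(t')$ by $P_{2\ell}\Phi(t')$. The difference of these two functions is $\int_t^{t'}P_{\ell+r-t}F(r)dr$, and
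\[
|F(r,\cdot)-F_0(r,w)|\le C\theta'^{\,-1/2}|\cdot-w|+C|\omega(r)-w|.
\]
Applying \eqref{point} with $\alpha=1$ and $\alpha=0$, we obtain \eqref{time}.
\end{proof}

We can now describe the approximation. Let $M\in\mathbb N$ be such that $\epsilon:=(T-s)/M\le\delta/2$, and divide $[s,T]$ into $M$ cells of length $\epsilon$. On each cell $J$, let $\hat Z$ be the $L^2(J)$ projection of $X(\cdot-\delta)$ on the affine functions. Consider
\begin{equation}\label{app}
\left\{\begin{array}{l}
dX+\partial I_D(X)\,dt\ni\big[b(t,X,\hat Y,u)+B\hat Z\big]dt+dW,\qquad X_s=\xi,\medskip\\
d\hat Y=\big(X-\lambda\hat Y-e^{-\lambda\delta}\hat Z\big)dt,\qquad\hat Y(s)=y(\xi).
\end{array}\right.
\end{equation}
This system is solved cell by cell. Let $V^\epsilon(s,\xi)$ be given by \eqref{val} with $(X,\hat Y)$ in place of $(X,Y)$.

Problem \eqref{app} is a finite dimensional Markov control problem. Its state at time $t$ consists of $X(t)$, $\hat Y(t)$ and the moments
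\[
\int_{J-\delta}r^i\,X(r)\mathbf 1_{r\le t}\,dr,\qquad i=0,1,
\]
for the cells $J$ which meet $[t,t+\delta]$. These are at most $2d(\delta/\epsilon+3)$ real variables.

\begin{theorem}\label{upper}
Under $(\mathrm H_1$--$\mathrm H_3)$, for all $s\in[0,T)$, $\xi\in\mathcal C$ and $\epsilon$ as above,
\[
|V(s,\xi)-V^\epsilon(s,\xi)|\le C\,\frac{\epsilon^{3/2}}{\sqrt{T-s}}=C\,(T-s)M^{-3/2}.
\]
Consequently, $e_N\le CN^{-3/2}$ for all $N\ge1$.
\end{theorem}

\subsection{Proof of Theorem \ref{upper}}

The first two steps are stated in a form which will also serve in Section 3.\medskip

\noindent A. \textit{Reduction to a boundary term}\smallskip

Let $X$ be a reflected process starting from $(s,x)$, extended to the past by $\xi\in\mathcal B$, and let $Z:=X(\cdot-\delta)$. Let $\epsilon\le\delta/2$.

\begin{definition}
An $\epsilon$-oscillation is a process $\eta$ with $|\eta|\le4R_0$ which vanishes outside a union $I\subset[s,T]$ of non-overlapping cells $J=[r_J-\epsilon,r_J]$. On each cell it is required to be orthogonal to the affine functions and $\mathcal F_{s\vee(r_J-\delta)}$-measurable.
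\end{definition}

Its primitive $\Gamma(t):=\int_s^t\eta\,dr$ vanishes outside the interiors of the cells and has mean zero on each cell. Thus $|\Gamma|\le C\epsilon$ and $|\int_s^t\Gamma dr|\le C\epsilon^2$. Define $\hat Y$ and $\gamma$ by
\begin{gather*}
d\hat Y=\big(X-\lambda\hat Y-e^{-\lambda\delta}(Z+\eta)\big)dt,\qquad\hat Y(s)=y(\xi),\\
d\gamma(t)=B\big(\eta(t)+\gamma(t-\delta)\big)dt,\qquad\gamma=0\text{ on }[s-\delta,s].
\end{gather*}
Put $\tilde X:=X-\gamma$, $\tilde Y(t):=y(\tilde X_t)$ and $\tilde Z:=\tilde X(\cdot-\delta)$. Since $d\tilde Y=(\tilde X-\lambda\tilde Y-e^{-\lambda\delta}\tilde Z)dt$, Gronwall's inequality gives
\begin{equation}\label{gam}
|\gamma-B\Gamma|+|\hat Y-\tilde Y+e^{-\lambda\delta}\Gamma|\le C\epsilon^2.
\end{equation}

Let $\Phi(t,\cdot):=V(t,\cdot,\tilde X_t)$. This is an adapted random field, to which Proposition \ref{reg} applies path by path. We extend it to a tubular neighbourhood of $D$ by the reflection
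\[
\phi(w+\varrho\n):=6\phi(w-\varrho\n)-8\phi(w-2\varrho\n)+3\phi(w-3\varrho\n),\qquad w\in\partial D,\ \n=\n(w).
\]
The extension preserves \eqref{space} and the time estimate for $D\Phi$. We take $\epsilon$ so small that $|\gamma|\le1$ and $\tilde X$ stays well inside this neighbourhood. Finally, put
\[
q(t):=D\Phi(t,\tilde X(t)),\qquad g(t,w):=D^2\Phi(t,w)\,\n(w),\quad w\in\partial D.
\]
The process $q$ is bounded, and for $t<r<T$,
\begin{equation}\label{qreg}
\E|q(r)-q(t)|\le C\sqrt{(r-t)/(T-r)}.
\end{equation}

\begin{proposition}\label{expan}
We have
\begin{equation}\label{ident}
h(X(T),\hat Y(T))=V(s,x,\xi)+\int_s^T\!\big[\la a-B(Z+\eta),q\ra-H(r,X,\hat Y,q)\big]dr+\int_s^T\!\la q,dW\ra+\mathcal E,
\end{equation}
where $\mathcal E=0$ if $\eta=0$, and in general
\begin{equation}\label{err}
\Big|\E\,\mathcal E-\E\int_I\la B\Gamma(r),g(r,X(r))\ra\,dL(r)\Big|\le C\epsilon^{3/2}\int_I\frac{dr}{\sqrt{T-r}}+\frac{C\epsilon^{7/4}}{\sqrt{T-s}}.
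\end{equation}
\end{proposition}

\begin{proof}
By \eqref{duh}, $\partial_r\Phi=-\frac12\Delta\Phi-F_0-F_1$ a.e.\ in $D$. Outside $D$, the extension of $\frac12\Delta\Phi+F_0$ and the same expression computed from the extended $\Phi$ are both $3/4$-H\"older, and they agree on $\partial D$. Hence, a.e.\ in the neighbourhood,
\[
\big|\partial_r\Phi+\tfrac12\Delta\Phi+H(r,w,\tilde Y,D\Phi)+\la B\tilde Z,D\Phi\ra\big|\le C|w-\tilde X(r)|+C\frac{\mathrm{dist}(w,D)^{3/4}}{(T-r)^{7/8}}.
\]
Mollify $\Phi$ in space. The result is adapted, smooth in space and Lipschitz in time away from $T$. So It\^o's formula applies along
\[
d\tilde X=\big(a-B(Z+\eta)+B\tilde Z\big)dr+dW-\n(X)dL.
\]
Remove the mollification, and then let the final time increase to $T$. We obtain \eqref{ident} with
\begin{align*}
\mathcal E={}&\big[h(X(T),\hat Y(T))-\Phi(T,\tilde X(T))\big]+\int_s^T\mathcal R\,dr\\
&+\int_s^T\big[H(r,X,\hat Y,q)-H(r,\tilde X,\tilde Y,q)\big]dr-\int_s^T\la q,\n(X)\ra\,dL,
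\end{align*}
where $|\mathcal R(r)|\le C(T-r)^{-7/8}\mathrm{dist}(\tilde X(r),D)^{3/4}$. All four terms vanish if $\eta=0$.

The first term is $O(\epsilon^2)$, by \eqref{gam} and $\Gamma(T)=0$. The point $\tilde X$ is within $C\epsilon$ of $D$, and lies outside $D$ only if $\mathrm d(X)\le C\epsilon$. By \eqref{occ}, the expectation of the second term is therefore at most
\begin{equation}\label{beta}
C\epsilon^{7/4}\int_s^T(T-r)^{-7/8}(r-s)^{-1/2}dr\le C\epsilon^{7/4}(T-s)^{-1/2}.
\end{equation}

By $(\mathrm H_3)$ and \eqref{gam}, the third integrand is $\la\Gamma,\Xi\ra+O(\epsilon^2)$, where
\[
\Xi(r):=(B^*D_xH-e^{-\lambda\delta}D_yH)(r,\tilde X,\tilde Y,q).
\]
Since $\Gamma$ has mean zero on each cell, we may subtract from $\Xi$ its value at the left end of the cell. Then \eqref{qreg} gives the first term on the right of \eqref{err}.

For the fourth term, let $X(r)\in\partial D$. The Neumann condition and \eqref{space} give
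\[
-\la D\Phi(r,X-\gamma),\n(X)\ra=\la\gamma,g(r,X)\ra+O\big(\epsilon^{7/4}(T-r)^{-7/8}\big).
\]
By \eqref{gam} we may replace $\gamma$ by $B\Gamma$ on the right. We conclude with \eqref{occ} and \eqref{beta}.
\end{proof}

\noindent B. \textit{The boundary term on one cell}\smallskip

A direct bound for a typical cell is $C\epsilon^2$. We gain a factor $\sqrt\epsilon$ by conditioning at dyadic distances in the past.

\begin{lemma}\label{cell}
Let $J$ be a cell of an $\epsilon$-oscillation, $\rho:=r_J-s$, and $2\epsilon\le\ell_*\le\rho\wedge\delta$. Let $\psi$ be a bounded, adapted and continuous $\R^d$-valued field on $[r_J-\ell_*,r_J]\times\partial D$. Suppose that $|\psi(r_J-\ell_*,w)|\le A_0(w)$ and that, whenever $\ell=t'-t\ge\epsilon$,
\[
|\psi(t,w)-\psi(t',w)|\le A_1(w)\Big(\sqrt\ell+\frac1\ell\int_t^{t'}|X(\tau)-w|\,d\tau\Big)+A_2\,\ell^{3/4},
\]
with deterministic $A_0,A_1,A_2$. Then $\big|\E\int_J\la\Gamma,\psi(r,X(r))\ra dL\big|$ is at most
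\[
C\epsilon^{5/2}\int_{\partial D}\Big[\Big(1+\frac{\sqrt\epsilon}{\ell_*}\Big)A_0(w)+A_1(w)+\big(\epsilon^{1/4}+\ell_*^{3/4}\big)A_2\Big]G_\rho(x-w)\,dw.
\]
\end{lemma}

\begin{proof}
Put $\ell_j:=2^{j-k}\ell_*$ and $t_j:=r_J-\ell_j$ for $1\le j\le k$, with $k$ chosen so that $2\epsilon\le\ell_1<4\epsilon$. Write
\[
\psi(r)=[\psi(r)-\psi(t_1)]+\sum_{j<k}[\psi(t_j)-\psi(t_{j+1})]+\psi(t_k).
\]
The restriction of $\Gamma$ to $J$ is $\mathcal F_{t_k}$-measurable and has mean zero. So, for an $\mathcal F_{t_j}$-measurable function $\phi$ on $\partial D$, \eqref{loc} and \eqref{mureg} give
\[
\Big|\E_{t_j}\int_J\la\Gamma,\phi(X)\ra dL\Big|\le C\epsilon^{5/2}\Big(1+\frac{\sqrt\epsilon}{\ell_j}\Big)\int_{\partial D}|\phi(w)|\,G_{\ell_j}(X(t_j)-w)\,dw.
\]
By \eqref{conv}, $\E\,G_{\ell_j}(X(t_j)-w)\le CG_\rho(x-w)$. For $\tau\in[t_{j+1},t_j]$, conditioning first at $\tau$ gives
\[
\E\big[|X(\tau)-w|\,G_{\ell_j}(X(t_j)-w)\big]\le C\sqrt{\ell_j}\,G_\rho(x-w).
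\]
Thus $\psi(t_k)$ yields the term with $A_0$, and the $j$-th difference contributes at most
\[
C\epsilon^{5/2}\Big(1+\frac{\sqrt\epsilon}{\ell_j}\Big)\int_{\partial D}\big(A_1\ell_j^{1/2}+A_2\ell_j^{3/4}\big)G_\rho(x-w)\,dw.
\]
The geometric sums over $j$ have the required size. For $\psi(r)-\psi(t_1)$ we use no cancellation. We have $\epsilon\le r-t_1\le4\epsilon$, and we apply \eqref{loc}, at time $\tau$ for the term containing $X(\tau)$. This gives the bound $C\epsilon^2\int_{\partial D}(A_1\epsilon^{1/2}+A_2\epsilon^{3/4})G_\rho(x-w)dw$.
\end{proof}

\noindent C. \textit{Summation and conclusion}\smallskip

Both values are bounded, so we may assume that $\epsilon$ is small. Let $X$ solve \eqref{app} with a control $u$. Then $\eta:=\hat Z-Z$ is an $\epsilon$-oscillation and $a-B(Z+\eta)=b(r,X,\hat Y,u)$. By \eqref{ident}, the cost of $u$ equals
\begin{equation}\label{ver}
V(s,\xi)+\E\int_s^T\big[\la b(r,X,\hat Y,u),q\ra+f(r,X,\hat Y,u)-H(r,X,\hat Y,q)\big]dr+\E\,\mathcal E.
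\end{equation}
The middle term is nonnegative, and its infimum over $u$ is zero. Indeed, take a fine partition of $[s,T]$. On each interval, successively, let $u$ be a measurable minimizer of the Hamiltonian at the left endpoint, and use \eqref{qreg}, which is uniform in $u$. Therefore $|V^\epsilon-V|\le\sup_u|\E\,\mathcal E|$. By \eqref{err}, only the boundary term remains to be estimated.

Consider the cell with $r_J=s+k\epsilon$, $2\le k\le M-2$. Put $\rho=k\epsilon$, $\theta=(M-k)\epsilon$ and $\ell_*=\min(\rho,\theta,\delta)$. By \eqref{space}, \eqref{time} and $|\tilde X-X|\le C\epsilon$, Lemma \ref{cell} applies to $\psi=B^*g$ with
\[
A_0=A_1=C\theta^{-1/2},\qquad A_2=C\theta^{-5/4}.
\]
The contribution of this cell is at most
\[
\frac{C\epsilon^{5/2}}{\sqrt{\rho\theta}}\Big(1+\frac{\epsilon^{1/2}}\rho+\frac{\epsilon^{1/4}}{\theta^{3/4}}\Big)=\frac{C\epsilon^{3/2}}{k^{1/2}(M-k)^{1/2}}+\frac{C\epsilon}{k^{3/2}(M-k)^{1/2}}+\frac{C\epsilon}{k^{1/2}(M-k)^{5/4}}.
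\]
The sum over $k$ is at most $C(\epsilon^{3/2}+\epsilon M^{-1/2})\le C\epsilon^{3/2}(T-s)^{-1/2}$. There are at most three other cells. By \eqref{occ} and \eqref{space}, each contributes at most
\[
C\epsilon\int_J(T-r)^{-1/2}(r-s)^{-1/2}dr\le C\epsilon^{3/2}(T-s)^{-1/2}.
\]
This proves the first assertion. The second follows because $V^\epsilon(s,\cdot)$ is a function of $\xi(0)$ and of at most $d+2dM$ linear functionals of $\xi$.\hfill\rule{0.5em}{0.5em}

\section{Optimality of the order}

From now on $(\mathrm H_1$--$\mathrm H_4)$ are in force.

\subsection{The obstruction at the boundary}

\begin{definition}
The constraint is active at time $s\in[0,T)\setminus\{T-\delta\}$ if there are $x_0\in\partial D$ and a $D$-valued $\xi_0\in\mathcal B$ such that
\[
B^*\n(x_0)\ne0\qquad\text{and}\qquad B^*D_x^2V(s,x_0,\xi_0)\,\n(x_0)\ne0.
\]
\end{definition}

\begin{theorem}\label{lower}
Assume $(\mathrm H_1$--$\mathrm H_4)$, and let the constraint be active at time $s$.

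\noindent$(i)$ There is $c(s)>0$ such that $e_N(s)\ge c(s)N^{-3/2}$ for all $N\ge1$.

\noindent$(ii)$ Let $0<\tau<\delta$ and $N\ge1$. There is no continuous map $m:\mathcal C([-\delta,-\delta+\tau];D)\to\R^N$ such that $V(s,\xi)$ is, on $\mathcal C$, a function of $m(\xi|_{[-\delta,-\delta+\tau]})$ and $\xi|_{[-\delta+\tau,0]}$.
\end{theorem}

Part $(ii)$ covers nonlinear integrals of the path and running maxima. It also covers the final state of any finite dimensional recursive filter which reads the path from left to right and whose state depends continuously on the input.

The next theorem verifies the hypothesis from the data.

\begin{theorem}\label{crit}
Assume $(\mathrm H_1$--$\mathrm H_4)$.

\noindent$(a)$ Suppose that $B^*\n(x_0)\ne0$ and $\la D_xh(x_0,y(\xi_0)),\n(x_0)\ra\ne0$ for some $x_0\in\partial D$ and $\xi_0\in\mathcal C$. Then the constraint is active at every $s<T$ close enough to $T$, and \eqref{law} holds.

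\noindent$(b)$ Suppose that $B$ is invertible and that $b,f,h$ do not depend on $y$. If $h$ and $\min_uf(t,\cdot,u)$, $t\in[0,T]$, are constant on $D$, then $V$ depends on time only. In every other case the constraint is active at some time, and \eqref{law} holds.
\end{theorem}

\begin{example}
Part $(b)$ does not extend to data which depend on $y$. Take $D=[-1,1]$, $\lambda=0$, $b=0$, $0<B\delta<1/4$ and $\phi\in C_c^\infty(-\frac12,\frac12)$. Put $h=\phi(x+By)$ and $f=-\frac12\phi''(x+By)-Bx\phi'(x+By)$ for $x\in D$. Since $\phi'(X+BY)=0$ when $X\in\partial D$, It\^o's formula gives $V(s,\xi)=\phi(\xi(0)+By(\xi))$. Here the conjecture of \cite{DM} is true, and the cost never feels the reflection.
\end{example}

In the proofs we use $S_t(x):=\frac12\int_{\partial D}p_t(x,w)dw$. It satisfies
\begin{equation}\label{S}
S_t(x)=(2\pi t)^{-1/2}\big(e^{-\mathrm d(x)^2/2t}+o(1)\big)\quad\text{as }t\to0,\text{ uniformly in }x\in D.
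\end{equation}
Indeed, $\int_0^tS_r(x)dr=\E L(t)$ for the reflected Brownian motion started at $x$ at time $0$. Near $\partial D$, $\mathrm d(X)$ is a one-dimensional reflected Brownian motion with bounded drift. Skorokhod's formula therefore gives $\E L(t)=\int_0^t(2\pi r)^{-1/2}e^{-\mathrm d(x)^2/2r}dr+o(\sqrt t)$. This may be differentiated, because $|\partial_tS_t|\le Ct^{-3/2}$.

\subsection{Proof of Theorem \ref{lower}}

By the continuity of $D_x^2V$, we may assume that $\xi_0\in\mathcal C$, that $\xi_0(0)=x_0$, and that $\xi_0$ equals an interior point $z_0$ of $D$ near $-\delta$. Put $\n_0:=\n(x_0)$ and $g_0:=D_x^2V(s,x_0,\xi_0)\n_0$. Choose a unit vector $e$ with
\[
\la Be,\n_0\ra\ne0,\qquad\la Be,g_0\ra\ne0.
\]
Constants may now also depend on these choices and on $s$.\medskip

\noindent A. \textit{Comparison of two histories}\smallskip

Let $\xi,\xi'\in\mathcal B$, and let $X$ be a reflected Brownian motion starting from $(t,x)$. Let $Y',Z',q'$ be the processes in \eqref{ident} for the history $\xi'$ and $\eta=0$. Let $q$ be the process in \eqref{ident} for the history $\xi$ and a deterministic $\eta$. By Girsanov's theorem, under an equivalent probability $X$ is a reflected process with drift
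\begin{equation}\label{drift}
a=BZ'+\int_0^1D_qH\big(r,X,Y',q+\alpha(q'-q)\big)d\alpha.
\end{equation}
Expectations below refer to this probability. Note that $\la a-BZ',q'-q\ra=H(r,X,Y',q')-H(r,X,Y',q)$. We subtract the two identities \eqref{ident} in two situations.

If $\eta=0$, then
\begin{align}
V(t,x,\xi')-V(t,x,\xi)=\E\Big[&\int_t^T\big(\la B(Z'-Z),q\ra+H(r,X,Y',q)-H(r,X,Y,q)\big)dr\notag\\
&+h(X(T),Y'(T))-h(X(T),Y(T))\Big].\label{two}
\end{align}
If $t=s$, $\xi'=\xi+\eta(s+\delta+\cdot)$ for an $\epsilon$-oscillation supported in $[s,s+\delta]$, and $y(\xi')=y(\xi)$, then $Z+\eta=Z'$ and $\hat Y=Y'$. Hence
\begin{equation}\label{exact}
V(s,x,\xi')-V(s,x,\xi)=\E\,\mathcal E.
\end{equation}

\noindent B. \textit{A local improvement of \eqref{time}}

\begin{lemma}\label{little}
For every $\varsigma>0$ there is $\varrho>0$ with the following property. Let $|\omega|\le R_0$, $\omega_s=\xi_0$ and $\Phi(t,\cdot)=V(t,\cdot,\omega_t)$. If $s\le t<t'\le s+\varrho$, $\ell=t'-t$, $w\in D$ and $|w-x_0|\le\varrho$, then
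\[
|D^2\Phi(t,w)-D^2\Phi(t',w)|\le\varsigma\Big(\sqrt\ell+\frac1\ell\int_t^{t'}|\omega(r)-w|\,dr\Big).
\]
\end{lemma}

\begin{proof}
We first show that there is $\kappa\in\R^d$ such that
\begin{equation}\label{strict}
V(t,x,\xi')-V(t,x,\xi)=\Big\la\kappa,\int_{-\delta}^0(\xi'-\xi)\,dr\Big\ra+o\big(\|\xi'-\xi\|_{L^1}\big)
\end{equation}
as $(t,x,\xi)\to(s,x_0,\xi_0)$ and the support of $\xi'-\xi$ shrinks to $\{0\}$. Realize all the reflected Brownian motions of Step A with one Wiener process. They converge uniformly in probability. By the continuity of $D_xV$, the processes $q$ and $q'$ converge in probability, uniformly away from $T$. The drifts \eqref{drift} are bounded and converge in measure, so the Girsanov densities converge in $L^2$. The support of $Z'-Z$ shrinks to $\{s+\delta\}$, and $s+\delta\ne T$. Therefore \eqref{two} gives \eqref{strict}, with
\[
\kappa=\E\Big[\mathbf 1_{s+\delta<T}\,B^*q(s+\delta)+\int_s^{(s+\delta)\wedge T}e^{-\lambda(r-s)}D_yH\,dr+\mathbf 1_{s+\delta>T}\,e^{-\lambda(T-s)}D_yh\Big]
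\]
evaluated along the limiting processes.

Now use \eqref{strict} in place of \eqref{hist} in Step A of the proof of Proposition \ref{reg}. We get
\[
F_1(r,w')=\la\kappa,w'-\omega(r)\ra+o(1)|w'-\omega(r)|\quad\text{a.e., as }r\downarrow s,\ w'\to x_0.
\]
This is uniform in $\omega$, because $\omega_r\to\xi_0$ in $L^1$ uniformly. Since $\omega(r-\delta)=z_0$ for $r$ near $s$, the gradient of $F_0(r,\cdot)$ also has a limit, uniformly in $\omega$. Let $\bar\kappa$ be the sum of this limit and $\kappa$. Then for each $\varsigma'>0$ there is $\varrho'>0$ such that, if $r\le s+\varrho'$, $|w-x_0|\le\varrho'$ and $\omega(r)=w$,
\begin{equation}\label{lin}
|F(r,w')-F_0(r,w)-\la\bar\kappa,w'-w\ra|\le\varsigma'|w'-w|+C|w'-w|^2/\varrho'\quad\text{a.e.}
\end{equation}

Let $\Phi^1,F^1$ correspond to the path which equals $\omega$ before $t$ and $w$ afterwards. Define $\Phi^2,F^2$ in the same way with $t'$. For $R\ge1$ and $\tau=R\ell$, \eqref{duh} gives
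\begin{align*}
D^2\Phi(t,w)&=D^2P_{\tau+\ell}\Phi^1(t'+\tau)(w)+\int_0^{\tau+\ell}D^2P_rF^1(t+r)(w)\,dr,\\
D^2\Phi(t',w)&=D^2P_{\tau}\Phi^2(t'+\tau)(w)+\int_0^{\tau}D^2P_rF^2(t'+r)(w)\,dr.
\end{align*}
These formulas are justified by first applying the semigroup for a short time, as in \eqref{frozen}, and then using \eqref{point} and dominated convergence. By \eqref{lip}, \eqref{point} and \eqref{smooth}, the first terms differ by at most
\[
C\tau^{-1}\int_t^{t'}|\omega-w|\,dr+C\ell\tau^{-1/2}.
\]
In the integrals, replace $F^1$ and $F^2$ by $\la\bar\kappa,\cdot-w\ra$. By \eqref{lin} and \eqref{point} the error is at most $C\varsigma'\sqrt\tau+C\tau/\varrho'$, and the resulting integrals differ by at most $C\ell\tau^{-1/2}$. The total is at most
\[
\frac C{R\ell}\int_t^{t'}|\omega-w|\,dr+C\sqrt\ell\,\Big(R^{-1/2}+\varsigma'R^{1/2}+R\sqrt\ell/\varrho'\Big).
\]
Choose $R$ large, then $\varsigma'$ small, and finally $\varrho$ small with $(R+1)\varrho\le\min(\varrho',(T-s)/2)$.
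\end{proof}

\noindent C. \textit{An invisible perturbation}\smallskip

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $|\chi'|\le\mathrm d(z_0)$. Let $\Lambda$ be a linear map into $\R^N$. Put $M:=2(N+1)$. For a small $\beta>0$, divide $I=[s+\beta,s+2\beta]$ into $M$ cells $J_i=[r_i,r_i+\epsilon]$, where $\epsilon=\beta/M$. For $(c_i)\in[-1,1]^M$ let
\[
\vartheta(r):=\epsilon\sum_ic_i\,\chi\Big(\frac{r-r_i}\epsilon\Big),\qquad\eta:=\vartheta'e,\qquad\xi':=\xi_0+\eta(s+\delta+\cdot).
\]
Then $\eta$ is an $\epsilon$-oscillation with $\Gamma=\vartheta e$. Also $\xi'\in\mathcal C$ and $\xi'(0)=x_0$.

The conditions $\Lambda\xi'=\Lambda\xi_0$ and $y(\xi')=y(\xi_0)$ are $N+1$ homogeneous linear equations for $(c_i)$. We choose a vertex of the polytope of their solutions in $[-1,1]^M$. At most $N+1$ of its coordinates lie in $(-1,1)$, so
\begin{equation}\label{vertex}
\sum_ic_i^2\ge M/2.
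\end{equation}
No function of $(\xi(0),\Lambda\xi)$ distinguishes $\xi'$ from $\xi_0$. To prove $(i)$, it is thus enough to show that
\begin{equation}\label{goal}
|V(s,\xi')-V(s,\xi_0)|\ge c\,\mathsf a,\qquad\mathsf a:=\epsilon^{3/2}\beta^{1/2}=\beta^2M^{-3/2},
\end{equation}
for one fixed $\beta$ and all large $M$, uniformly in $(c_i)$ satisfying \eqref{vertex} and $y(\xi')=y(\xi_0)$. Small values of $N$ then follow because $e_N(s)$ is nonincreasing.

In Steps C and D, $o(1)$ denotes a quantity which tends to zero when first $M\to\infty$ and then $\beta\to0$, uniformly in $(c_i)$. By \eqref{exact} and \eqref{err},
\[
V(s,\xi')-V(s,\xi_0)=\E\int_I\vartheta\,\la Be,g(r,X)\ra\,dL+o(1)\,\mathsf a.
\]
Apply Lemma \ref{cell} on each cell to $\psi=B^*(g-g_0)$, with $\ell_*=\rho\in[\beta,2\beta]$. By \eqref{space}, \eqref{time} and Lemma \ref{little}, for $2\beta\le\varrho$ we can take
\[
A_0(w)=C|w-x_0|^{3/4},\qquad A_1(w)=C\varsigma+C\mathbf 1_{|w-x_0|>\varrho},\qquad A_2=0.
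\]
Since $M\epsilon^{5/2}\beta^{-1/2}=\mathsf a$ and $\varsigma$ is arbitrary, we obtain
\begin{equation}\label{frz}
V(s,\xi')-V(s,\xi_0)=\la Be,g_0\ra\,\E\int_I\vartheta\,dL+o(1)\,\mathsf a.
\end{equation}

\noindent D. \textit{The response of the local time}\smallskip

By \eqref{mu} and \eqref{loc}, $\E\int\vartheta\,dL=\int\vartheta\nu\,dr$, where
\[
\nu(r)=S_{r-s}(x_0)+\int_s^rk(t,r-t)\,dt,\qquad k(t,\tau):=\E\la a(t),DS_\tau(X(t))\ra.
\]
By \eqref{gauss} and \eqref{conv}, $|\partial_\tau k(t,\tau)|\le C\tau^{-3/2}(t+\tau-s)^{-1/2}$. Fix $R\ge1$. On the cell $J_i$, the function
\[
r\mapsto S_{r-s}(x_0)+\int_s^{r_i-R\epsilon}k(t,r-t)\,dt
\]
varies by at most $C\beta^{-1/2}(\epsilon/\beta+\sqrt{\epsilon/R})$. As $\vartheta$ has mean zero on $J_i$, these functions contribute $(O(R^{-1/2})+o(1))\,\mathsf a$ in total.

In the remaining range, $\tau\le(R+1)\epsilon$ and $\beta/2\le t-s\le2\beta$. We claim that there
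\begin{equation}\label{k}
k(t,\tau)=\frac{\la Be,\n_0\ra\vartheta'(t)+\la a_0,\n_0\ra+o(1)}{\pi\sqrt{\tau(t-s)}},
\end{equation}
where $a_0:=Bz_0+D_qH(s,x_0,y(\xi_0),D_xV(s,x_0,\xi_0))$.

By \eqref{drift} and Proposition \ref{reg}, $|a(t)-B\eta(t)-a_0|\le o(1)+C|X(t)-x_0|$. By Lemma \ref{dens}, $|\mu_{s,t}-p_{t-s}(x_0,\cdot)|\le C\sqrt\beta\,G_{t-s}(x_0-\cdot)$. So, up to $o(1)(\tau\beta)^{-1/2}$, $k(t,\tau)$ is the scalar product of $B\eta(t)+a_0$ with
\[
\int_Dp_{t-s}(x_0,w)DS_\tau(w)\,dw=\int_{\partial D}p_{t-s}(x_0,w)S_\tau(w)\n(w)\,dw-\int_DS_\tau(w)D_wp_{t-s}(x_0,w)\,dw.
\]
For fixed $\beta$ the last integral is bounded, since $\int_DS_\tau$ does not depend on $\tau$. By \eqref{S}, the boundary integral equals
\[
(2\pi\tau)^{-1/2}\cdot2\,(2\pi(t-s))^{-1/2}\,(\n_0+o(1)).
\]
This proves \eqref{k}.

The term $o(1)$ in \eqref{k} contributes $o(1)\,\mathsf a$. On the range in question, the factor $(t-s)^{-1/2}$ is constant up to a relative error $O(R/M)$. Next, $\int_{r_i-R\epsilon}^r(r-t)^{-1/2}dt$ varies on $J_i$ by at most $\sqrt{\epsilon/R}$. So the term with $a_0$ contributes $(O(R^{-1/2})+o(1))\,\mathsf a$.

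For the term with $\vartheta'$, define $\phi:=(r_i-s)^{-1/4}\vartheta$ on $J_i$ and $\phi:=0$ outside $I$. This absorbs the factor $(t-s)^{-1/2}$. We may extend the inner integral to all $t<r$: by the mean zero argument used above, the error is $O(R^{-1/2})\,\mathsf a$. We arrive at
\begin{equation}\label{resp}
\E\int_I\vartheta\,dL=\frac{\la Be,\n_0\ra}\pi\,\mathcal Q+\big(O(R^{-1/2})+o(1)\big)\mathsf a,\qquad\mathcal Q:=\int_\R\phi(r)\int_{-\infty}^r\frac{\phi'(t)}{\sqrt{r-t}}\,dt\,dr.
\end{equation}
An integration by parts turns the inner integral into $\frac12\int_0^\infty(\phi(r)-\phi(r-\tau))\tau^{-3/2}d\tau$. Therefore
\[
\mathcal Q=\frac14\iint_{t<r}\frac{(\phi(r)-\phi(t))^2}{(r-t)^{3/2}}\,dt\,dr.
\]
Keeping only the pairs $(t,r)$ which lie in a common cell, and using \eqref{vertex}, we get
\[
\mathcal Q\ge c\,\beta^{-1/2}\epsilon^{5/2}\sum_ic_i^2\ge c\,\mathsf a,
\]
with $c$ depending only on $\chi$. Choose $R$ large and then $\beta$ small. Now \eqref{frz} and \eqref{resp} give \eqref{goal} for all large $M$. This proves $(i)$.\medskip

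\noindent E. \textit{Nonlinear statistics}\smallskip

Suppose that a map $m$ as in $(ii)$ exists. Fix a space of dimension $N+2$ consisting of functions $\chi\in C_c^\infty(0,1)$ with mean zero. For small $\epsilon$, put
\[
\eta(r):=\chi'\Big(\frac{r-s}\epsilon\Big)e,\qquad\xi^\chi:=\xi_0+\eta(s+\delta+\cdot).
\]
The condition $y(\xi^\chi)=y(\xi_0)$ defines a subspace of dimension at least $N+1$. Apply the Borsuk--Ulam theorem on its sphere $\{\sup|\chi'|=\mathrm d(z_0)\}$. It gives $\chi_\epsilon$ such that $\xi^{\chi_\epsilon}$ and $\xi^{-\chi_\epsilon}$ have the same statistic $m$. These two paths coincide on $[-\delta+\tau,0]$. Modifying both in the same way near $0$ and using \eqref{lip}, we get
\begin{equation}\label{same}
V(s,x,\xi^{\chi_\epsilon})=V(s,x,\xi^{-\chi_\epsilon})\qquad\text{for every }x\in D.
\end{equation}
Along a sequence $\epsilon\to0$, $\chi_\epsilon$ converges to some $\chi\ne0$.

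Fix $\alpha>0$ and take $x=x_0-\alpha\sqrt\epsilon\,\n_0$. We use \eqref{exact} and \eqref{err} with the single cell $[s,s+\epsilon]$. On this cell $|g(r,w)-g_0|\le o(1)+C|w-x_0|^{3/4}$ as $\epsilon\to0$. Also $\frac12\int_{\partial D}\mu_{s,r}=S_{r-s}(x)+O(1)$, by Lemma \ref{dens}. With \eqref{loc} and \eqref{S}, it follows that
\[
V(s,x,\xi^{\pm\chi_\epsilon})-V(s,x,\xi_0)=\pm\epsilon^{3/2}\la Be,g_0\ra\int_0^1\chi(r)\frac{e^{-\alpha^2/2r}}{\sqrt{2\pi r}}\,dr+o(\epsilon^{3/2}).
\]
By \eqref{same}, the integral vanishes for every $\alpha>0$. In the variable $1/r$ it is a Laplace transform, so $\chi=0$. This contradiction proves $(ii)$.\hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{crit}}

In both parts, \eqref{law} follows from Theorems \ref{upper} and \ref{lower} once the constraint is known to be active.\smallskip

\noindent$(a)$ Let $\theta=T-s\to0$, $\n_0=\n(x_0)$ and $h_0:=D_xh(x_0,y(\xi_0))$. By \eqref{second},
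\[
D_x^2V(s,x_0,\xi_0)=D^2P_\theta h(\cdot,y_\theta)(x_0)+O(1),
\]
for some $y_\theta\to y(\xi_0)$. Expand $h$ to first order along the reflected Brownian motion. Uniformly for $x\in D$ with $|x-x_0|\le\sqrt\theta$, \eqref{S} gives
\[
P_\theta h(\cdot,y_\theta)(x)=h(x_0,y_\theta)+\la h_0,x-x_0\ra-\la h_0,\n_0\ra\int_0^\theta\frac{e^{-\la x_0-x,\n_0\ra^2/2r}}{\sqrt{2\pi r}}\,dr+o(\sqrt\theta).
\]
The left side and the explicit terms on the right have third derivatives of order $\theta^{-1}$ on $D$. By interpolation, their second derivatives at $x_0$ differ by $o(\theta^{-1/2})$. Hence
\[
\sqrt\theta\,D_x^2V(s,x_0,\xi_0)\,\n_0\longrightarrow-\sqrt{2/\pi}\,\la h_0,\n_0\ra\,\n_0 .
\]
Since $B^*\n_0\ne0$, the constraint is active for all small $\theta$.\smallskip

\noindent$(b)$ Note that $\min_uf(t,x,u)=H(t,x,0)$. If $h$ and $H(t,\cdot,0)$ are constant on $D$, then $V=h+\int_s^TH(t,\cdot,0)dt$. One inequality is immediate, and the other follows from the piecewise constant minimizers used after \eqref{ver}.

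Conversely, suppose that the constraint is never active. Since $B$ is invertible and $D_x^2V$ is continuous,
\begin{equation}\label{flat}
D_x^2V(t,x,\xi)\,\n(x)=0\qquad\text{for all }t<T,\ x\in\partial D\text{ and }D\text{-valued }\xi.
\end{equation}
Assume that $V(t_1,x,\xi)=h_1(x)$ for some $t_1>0$ and all $D$-valued $\xi$. This is true for $t_1=T$. Put $t_0:=(t_1-\delta/2)^+$. By \eqref{dpp}, for $t\in[t_0,t_1]$ and a $D$-valued path $\omega$, the function $V(t,\cdot,\omega_t)$ depends on $\omega$ only through $\zeta:=\omega(\cdot-\delta)$ on $[t,t_1]$. Call it $\Phi^\zeta(t,\cdot)$. The difference in \eqref{hist} vanishes, so $F_1=0$ and
\begin{equation}\label{pde}
\partial_t\Phi^\zeta+\tfrac12\Delta\Phi^\zeta+H(t,x,D\Phi^\zeta)+\la B\zeta(t),D\Phi^\zeta\ra=0,\qquad\Phi^\zeta(t_1)=h_1.
\end{equation}
By continuity, the time-integrated form of \eqref{pde} holds up to the boundary.

Let $\Sigma$ be an open part of $\partial D$ on which the second fundamental form is definite. Such a part exists around a point of $D$ farthest from the origin; for $d=1$ we take an endpoint. Differentiate $\la D\Phi^\zeta,\n\ra=0$ in the tangential directions and use \eqref{flat}. This gives $D\Phi^\zeta=0$ on $\Sigma$. Differentiating this relation tangentially and using \eqref{flat} again, we get $D^2\Phi^\zeta=0$ on $\Sigma$. By \eqref{pde},
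\[
\Phi^\zeta(t,x)=h_1(x)+\int_t^{t_1}H(r,x,0)\,dr,\qquad x\in\Sigma,
\]
and the right side does not depend on $\zeta$.

Fix $t\in(t_0,t_1)$ and two inputs $\zeta,\zeta'$ on $[t,t_1]$. Extend both to $[t_0,t)$ by the same constant. On $(t_0,t)\times D$, the difference $\psi=\Phi^\zeta-\Phi^{\zeta'}$ solves
\[
\partial_t\psi+\tfrac12\Delta\psi+\la\bar a,D\psi\ra=0
\]
with a bounded measurable $\bar a$, and $\psi=D\psi=0$ on $(t_0,t)\times\Sigma$. Its extension by zero across $\Sigma$ is still a solution with bounded second space derivatives.

We use the unique continuation theorem of Saut \& Scheurer \cite{SS}. It implies that an $L^2(H^2_{\mathrm{loc}})$ solution of such an equation on $(t_0,t)\times\Omega$, with $\Omega$ open and connected, is zero if it vanishes on $(t_0,t)\times\Omega'$ for a nonempty open $\Omega'\subset\Omega$. Thus $\psi=0$ and, by continuity, $\Phi^\zeta(t)=\Phi^{\zeta'}(t)$.

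So $\Phi=\Phi^\zeta$ does not depend on $\zeta$. Subtracting \eqref{pde} for two constant inputs gives $\la B(z-z'),D\Phi\ra=0$ for all $z,z'\in D$, that is, $D\Phi=0$. Therefore $h_1$ is constant, $H(t,x,0)$ does not depend on $x$ for $t\in[t_0,t_1]$, and $V(t_0,\cdot)$ is constant. If $t_0>0$, we repeat the argument with $t_0$ in place of $t_1$. After finitely many steps we conclude that $h$ and $H(t,\cdot,0)$, $t\in[0,T]$, are constant on $D$.\hfill\rule{0.5em}{0.5em}

\end{document}
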